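# The Optimal Gaussian Phase Transition of ℓ1-Analysis Minimization with Tree Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Liu studied the phase transition of ℓ1 minimization for tree-sparse signals and obtained a strong threshold of order 1/ln(1/δ), where δ is the undersampling ratio. This article determines how far that threshold can be raised as δ → 0 when the measurements stay Gaussian and ‖x‖₁ is replaced by ‖Dx‖₁. The matrix D is arbitrary, but is fixed before the measurements are drawn. For signals supported on rooted k-node subtrees of a complete q-ary tree with N nodes, the optimal number of measurements is

$$\Big(\frac{\ln q}{2}+o(1)\Big)\,k\ln L,\qquad L=\min\{k,\ \log_q(N/k)\}\to\infty,$$

with q fixed. An explicit hierarchical group norm attains this number for all signals at once, and so does an analysis operator with O(N log(N/k)) rows. Below it, every analysis operator, and every sum of Euclidean norms of linear maps, fails with high probability on some fixed signal. For binary trees the best threshold is therefore asymptotic to 2/(ln 2 · ln ln(1/δ)).

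## 1 Introduction

Sparse recovery passes abruptly from failure to success as measurements are added. Consider n Gaussian measurements of a k-sparse vector in ℝ^N, and put δ = n/N and ρ = k/n. Donoho and Tanner [1] analyzed ℓ1 minimization by counting the faces of a projected cross-polytope. As δ → 0, their weak threshold is asymptotic to 1/(2 ln(1/δ)) and their strong threshold to 1/(2e ln(1/δ)). Amelunxen et al. [2] later showed that every convex penalty has a transition at each fixed signal.

Zhang and Liu [3] restricted the face count to block and tree supports. Their strong thresholds for trees have the form

$$\rho=e^{-a\rho}\,\big|2e\ln(\delta\sqrt\pi)\big|^{-1}$$

with a constant a. The weak threshold of plain ℓ1 minimization does not depend on the support. Hence no better count can improve these expressions by more than a factor e + o(1).

Algorithms that use the tree do much better. Baraniuk et al. [4] recovered tree-sparse signals from O(k) measurements by nonconvex iterations, and Cartis and Thompson [5] gave explicit constants. Indyk and Razenshteyn [6] showed that trees are harder in ℓ1 geometry. For k = ω(log N), a matrix that nearly preserves the ℓ1 norms of tree-sparse vectors needs order k log(N/k)/log log(N/k) rows. Their bound concerns the measurement matrix rather than the penalty.

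A common way to give the tree to an ℓ1 decoder is to change what the ℓ1 norm is applied to. Zhao, Rocha and Yu [7] summed norms over the descendants of each node. Jenatton, Audibert and Bach [8] introduced weights inside the groups, and Bien, Bunea and Xiao [9] used weights that decay with depth. Yan and Bien [10] compared these penalties with latent group norms, for which Rao, Recht and Nowak [11] proved measurement bounds. To our knowledge, none of these works answers the following question:

**What is the best phase transition for tree-sparse signals over all analysis operators, all Euclidean groups and all weights?**

We answer it as δ → 0, including the leading constant. The logarithm in [3] can be replaced by an iterated logarithm, and no further improvement is possible in this class. Section 2 collects the tools. Section 3 states the result and proves the construction and the lower bound. Sections 4 and 5 discuss its scope.

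## 2 Theoretical Framework

### 2.1 Convex Cones and Random Projection

Throughout, A is an n × N matrix with independent standard Gaussian entries, and ‖·‖ is the Euclidean norm. A seminorm Ω *recovers* x if x is the unique solution of

$$\min_{x'}\ \Omega(x')\quad\text{subject to}\quad Ax'=Ax. \tag{1}$$

Equivalently, ker A meets the descent cone of Ω at x only at the origin. We use three published results.

**Gordon's escape theorem** ([12]; see also [13]). Let 𝒦 be a closed subset of the unit sphere. Put w(𝒦) = 𝔼 sup_{z∈𝒦}⟨g,z⟩, where g is a standard Gaussian vector. If w(𝒦) < √(n−1), then

$$\mathbb P(\ker A\cap\mathcal K\ne\emptyset)\le \exp\Big(-\tfrac12\big(\sqrt{n-1}-w(\mathcal K)\big)^2\Big). \tag{2}$$

**The conic phase transition** [2]. Let a convex cone have statistical dimension Δ, and put

$$\epsilon_n=4\exp\Big(-\frac{c_1(n-\Delta)^2}{\Delta+|n-\Delta|}\Big), \tag{3}$$

where c₁ > 0 is an absolute constant. The probability that ker A meets the cone only at the origin is at least 1 − ϵₙ if n ≥ Δ, and at most ϵₙ if n ≤ Δ.

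**Euclidean sections of ℓ1** [14]. For θ ∈ (0,1) and m ≥ 1, there is a matrix F with O_θ(m) rows such that

$$(1-\theta)\|x\|\le\|Fx\|_1\le\|x\|\qquad(x\in\mathbb R^m). \tag{4}$$

### 2.2 Union of Subspaces and Penalties of ℓ1 Type

Fix q ≥ 2. Index the coordinates by the N nodes of a complete q-ary tree 𝒯 with levels 0, …, I, so that log_q N − 1 < I ≤ log_q N. Write |v| for the level of v. Write u ⪯ v if u is an ancestor of v, counting v as its own ancestor and descendant.

A *rooted subtree* is a set closed under taking ancestors. The smallest one containing W is denoted by cl W. Let ℳ_k be the set of vectors supported in a rooted subtree with at most k nodes. For q = 2 this is the wavelet model of [3][4], with the scaling coefficient omitted.

A seminorm is *of ℓ1 type* if

$$\Omega(x)=\int|\langle d,x\rangle|\,d\mu(d) \tag{5}$$

for a finite measure μ on the unit sphere. This class is closed under sums and under composition with linear maps. It contains the Euclidean norm, for which μ is uniform. It therefore contains every penalty ‖Dx‖₁ and every penalty Σ_j‖D_jx‖. Examples are weighted ℓ1, total variation, and the overlapping group lasso with arbitrary weights inside the groups. A penalty may depend on q, N and k, but never on A.

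## 3 Phase Transition of Tree-Sparse Signals

### 3.1 The optimal strong and weak thresholds

Put

$$L=\min\{k,\ \log_q(N/k)\},\qquad n_*=\frac{\ln q}{2}\,k\ln L. \tag{6}$$

Let T₀ be the set of nodes of level less than ⌊log_q k⌋, so that |T₀| ≤ k. Define weights w₁ = (ln L)^{1/4} and w_m = m^{−1/2} for m ≥ 2. Our penalty is

$$\Omega_0(x)=\sum_{u\notin T_0}G_u(x),\qquad G_u(x)=\Big(\sum_{v\succeq u}w_{|v|-|u|+1}^2\,x_v^2\Big)^{1/2}. \tag{7}$$

It uses the groups of [7] with inner weights in the sense of [8][9]. The particular decay m^{−1/2} is what makes it optimal.

**Theorem.** *Let q ≥ 2 and ε ∈ (0,1). There are L₀ and c₀ > 0, depending only on q and ε, such that the following hold whenever L ≥ L₀.*

*(a) If n ≥ (1+ε)n_\*, then with probability at least 1 − exp(−c₀n_\*) the penalty Ω₀ recovers every x ∈ ℳ_k. The same holds for a penalty ‖Dx‖₁, where D is a fixed matrix with O_{q,ε}(N log(N/k)) rows.*

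*(b) For every seminorm Ω of ℓ1 type there is a fixed x\* ∈ ℳ_k such that, for all n ≤ (1−ε)n_\*, the probability that Ω recovers x\* is at most 4 exp(−c₀n_\*).*

Now let N → ∞ with n/N → δ and k/n → ρ. Define the optimal strong threshold ρ_S^{opt}(δ) as the supremum of the ρ for which some sequence of ℓ1-type penalties recovers all of ℳ_k with probability tending to one. Define the optimal weak threshold ρ_W^{opt}(δ) by asking only that

$$\inf_{x\in\mathcal M_k}\mathbb P(x\text{ is recovered})\to1.$$

**Corollary.** *As δ → 0,*

$$\rho_S^{\rm opt}(\delta)\sim\rho_W^{\rm opt}(\delta)\sim\frac{2}{\ln q\cdot\ln\ln(1/\delta)}. \tag{8}$$

*Proof.* Let ρ be a times the right side of (8), with a > 0 fixed. As N → ∞ we have L → log_q(1/(ρδ)), which exceeds any given L₀ when δ is small. The limit of n_\*/n tends to a as δ → 0. Apply part (a) when a < 1 and part (b) when a > 1. Larger values of ρ also fail, because ℳ_k grows with k. ∎

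In the proofs below, o(1) refers to L → ∞ with q, ε and the auxiliary constants θ and B fixed. Implicit constants may depend on these four quantities. All estimates are uniform in everything else, including the penalty.

### 3.2 Recovery above the transition

The first lemma bounds the Gaussian energy of a set of nodes. Each ancestor is charged only slightly more than 2 ln q.

**Lemma 1.** *Let θ ∈ (0,1) and c = 2(1+θ)² ln q, and let g be a standard Gaussian vector on 𝒯. There are a constant C = C(q,θ) and a random variable R ≥ 0 with 𝔼R ≤ 3 such that*

$$\sum_{v\in W}g_v^2\le c\,|\mathrm{cl}\,W|+C|W|+R\qquad\text{for all }W\subseteq\mathcal T. \tag{9}$$

*Proof.* Put a = q^{−1−θ}. Since aq < 1, we can choose r ∈ (0,1] and then s ∈ (0,1) so small that a((1+s)(1+r)^q − 1) ≤ r.

Let Z_j be the sum of a^{|cl W|}s^{|W|} over the nonempty subsets W of a tree with j levels. Splitting at the root gives

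$$Z_0=0,\qquad Z_{j+1}=a\big((1+s)(1+Z_j)^q-1\big).$$

By induction, Z_j ≤ r ≤ 1 for all j.

Put τ = 1/(2(1+θ)), so that e^{−τc} = a. Since τ < 1/2, we can choose C > 0 with e^{−τC}𝔼exp(τg_v²) ≤ s. Let R be the maximum of Σ_{v∈W}g_v² − c|cl W| − C|W| over all W, including the empty set. Bounding the maximum by a sum gives 𝔼e^{τR} ≤ 1 + Z_{I+1} ≤ 2. Hence 𝔼R ≤ (ln 2)/τ < 3. ∎

The next proof uses auxiliary variables η_v of the kind familiar from variational descriptions of structured norms [15].

**Lemma 2.** *Assume w₁ ≥ 3. Let S′ ⊇ T₀ be a rooted subtree with at most 2k nodes. If ‖z‖ = 1 and Σ_{u∉S′}G_u(z) ≤ U, then*

$$\langle g,z\rangle\le\Big[(c+C)\Big(2k+\frac{\sqrt k\,U}{4}\Big)+R\Big]^{1/2}+\Big[U\Big(\Big(\frac c4+\frac{C}{w_1^2}\Big)U+2c\sqrt k+R\Big)\Big]^{1/2}. \tag{10}$$

*Proof.* Write F = 𝒯∖S′ and G_u = G_u(z). By monotonicity and continuity, we may assume that U = Σ_{u∈F}G_u and that no coordinate of z vanishes. For v ∈ F define η_v > 0 by

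$$\frac1{\eta_v}=\sum_{u\in F,\ u\preceq v}\frac{w_{|v|-|u|+1}^2}{G_u}.$$

The set F is closed under taking descendants. Exchanging sums, and using η_v ≤ G_v/w₁², we get

$$\sum_{v\in F}\frac{z_v^2}{\eta_v}=U,\qquad \sum_{v\in F}\eta_v\le\frac U{w_1^2}. \tag{11}$$

For u ∈ F put η̂_u = max_{v⪰u}η_v. We claim that

$$\sum_{u\in F}\hat\eta_u\le U/4. \tag{12}$$

Let π(u) be the descendant attaining this maximum, with ties broken by one fixed order. If π(u) = v and u ⪯ u′ ⪯ v, then π(u′) = v. So each nonempty fiber π^{−1}(v) is an upward path u₁ = v, u₂, …, u_j. Since w₁ ≥ 3, we have w₁ + … + w_j ≥ 2√j. By Cauchy–Schwarz,

$$4j\le\Big(\sum_{m\le j}G_{u_m}\Big)\Big(\sum_{m\le j}\frac{w_m^2}{G_{u_m}}\Big)\le\frac1{\eta_v}\sum_{m\le j}G_{u_m}.$$

Multiplying by η_v/4 and summing over the fibers proves (12).

Let W\* = {v ∈ F : η_v > k^{−1/2}}. By (12), the closure of S′ ∪ W\* has at most 2k + √k·U/4 nodes. By (9) and ‖z‖ = 1, the coordinates in S′ ∪ W\* contribute at most the first term of (10).

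For 0 < t < k^{−1/2}, apply (9) to W_t = {v ∈ F∖W\* : η_v > t}. Its closure has at most 2k + |{u ∈ F : η̂_u > t}| nodes. Integrating over t and using (11) and (12),

$$\sum_{v\in F\setminus W^*}\eta_vg_v^2\le c\Big(2\sqrt k+\frac U4\Big)+\frac{CU}{w_1^2}+R.$$

By Cauchy–Schwarz and the identity in (11), the coordinates in F∖W\* contribute at most the second term of (10). ∎

**Proof of part (a).** Let G′_u be any seminorms with (1−θ)G_u ≤ G′_u ≤ G_u, and let Ω = Σ_{u∉T₀}G′_u. The choice G′_u = G_u gives Ω₀. Applying (4) to each group gives instead a penalty ‖Dx‖₁. Each node lies in at most log_q(N/k) + 2 groups, so this D has O(N log(N/k)) rows.

Let S be a rooted subtree with at most k nodes. Every node has at most L + 2 ancestors in S∖T₀, and the weights decrease. Hence, for every z,

$$\sum_{u\in S\setminus T_0}G_u(z)\le\sqrt{k\Lambda}\,\|z\|,\qquad \Lambda=\sum_{m\le L+2}w_m^2=(1+o(1))\ln L. \tag{13}$$

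Suppose that some x supported in S is not recovered. Then Ω(x+z) ≤ Ω(x) for a nonzero z ∈ ker A. For u ∉ S we have G′_u(x) = 0, so G′_u(x+z) = G′_u(z). The triangle inequality in the other groups gives

$$(1-\theta)\sum_{u\notin S\cup T_0}G_u(z)\le\sum_{u\in S\setminus T_0}G_u(z)\le\sqrt{k\Lambda}\,\|z\|.$$

Put U = √(kΛ)/(1−θ). Let 𝒦 be the closed set of unit vectors that satisfy the hypothesis of Lemma 2 for some S′. We have shown that any failure of recovery forces ker A to meet 𝒦.

The right side of (10) depends on neither z nor S′. Since 𝔼R ≤ 3 and w₁ → ∞, Jensen's inequality gives

$$w(\mathcal K)\le O\big(\sqrt k\,(\ln L)^{1/4}\big)+(1+o(1))\frac{\sqrt c}{2}\,U=\Big(\frac{1+\theta}{1-\theta}+o(1)\Big)\sqrt{n_*}.$$

Choose θ with (1+θ)/(1−θ) < √(1+ε) and apply (2). ∎

### 3.3 Failure below the transition

Fix Ω as in (5). Let x\* maximize Ω over the unit vectors of ℳ_k, and put Q = Ω(x\*). We build competitors to x\* on single levels of the tree, at many different densities. We then show that if all of them were expensive, some unit signal supported on long paths would have penalty larger than Q.

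Set

$$\ell=\Big\lfloor\frac L{\ln L}\Big\rfloor,\quad H=\Big\lfloor\frac\ell{\ln L}\Big\rfloor,\quad h_0=\lceil\ln L\rceil,\quad M=\Big\lfloor\frac k{\ell+2q}\Big\rfloor,\quad i_0=\lceil\log_qM\rceil,$$

and let J = {i₀+2H, …, i₀+ℓ}. These levels exist for large L, because i₀ + ℓ ≤ log_q k + L − 1 < I. The index h always ranges over the integers from h₀ to H. Since k ≥ L and q^{i−h} ≥ Mq^H for i ∈ J, we have

$$M|J|\sim k,\qquad \sum_h\frac1h\sim\ln L,\qquad \min_{i\in J,\,h}\frac{q^{i-h}}{n_*}\to\infty. \tag{14}$$

Fix an integer b ≥ 1 and put B = q^b. A *cell* of level i ∈ J is the set of the B level-i descendants of a node of level i − b. Let χ_B be the norm of a standard Gaussian vector in ℝ^B. Put κ_B = √B/𝔼χ_B, which tends to 1 as B → ∞. We work with cells because single nodes would lose a constant factor.

For a vector d and a cell P, write d̄_P = ‖d_P‖/√B. With P ranging over the cells of level i, define

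$$K_{i,h}(d)=\max\Big\{\sum_P\bar d_Pf_P:\ 0\le f_P\le1,\ \sum_Pf_P^2\le q^h\Big\}, \tag{15}$$

$$\Phi_{i,h}=\sqrt{2/\pi}\;Bq^{-i}\int K_{i,h}(d)\,d\mu(d),\qquad \varphi_i=\min_h\frac{\Phi_{i,h}}{\sqrt h}. \tag{16}$$

**Lemma 3.** *Let n ≤ n_\* and y = Ax\*. Fix i ∈ J and h. There are an event ℰ and a vector z, determined by y and the level-i columns of A outside supp x\*, with the following properties. On ℰ we have Az = y and z ≠ x\*. Moreover ℙ(ℰ | y) = 1 − o(1), and*

$$\mathbb E\big[\Omega(z)\mathbf 1_{\mathcal E}\mid y\big]\le(\kappa_B+o(1))\,\frac{\|y\|\,\Phi_{i,h}}{\sqrt{2h\ln q}}. \tag{17}$$

*Proof.* Condition on y, and rotate ℝ^n so that y = ‖y‖e₁. We use only the cells of level i that avoid supp x\*. By (14), there are (1−o(1))q^i/B of them. Their columns are still independent standard Gaussian vectors. Let g denote the first row of A.

Put p = q^{−h} and define λ by ℙ(χ_B ≥ λ) = p. The variable χ_B dominates the absolute value of one Gaussian, and h ≥ h₀ → ∞. Hence

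$$\lambda\ge(1-o(1))\sqrt{2h\ln q}.$$

Let 𝒫 be the family of available cells with ‖g_P‖ ≥ λ. Let V be their union and ν their number. Then ν is binomial with mean ν̄ ∼ pq^i/B, and ν̄/n_\* → ∞ by (14).

Let Π be the orthogonal projection of ℝ^V onto the kernel of the last n − 1 rows of A_V. These rows are independent of g. So, given g with ν > 0, the expectation of ‖g_V − Πg_V‖² is at most n‖g_V‖²/(Bν). By the Chebyshev and Markov inequalities, there is a deterministic γ = o(1) such that

$$\mathcal E=\big\{\nu\ge(1-\gamma)\bar\nu,\ \ \|\Pi g_V\|^2\ge(1-\gamma)\|g_V\|^2\big\}$$

has probability 1 − o(1). On ℰ put z = ‖y‖Πg_V/‖Πg_V‖², extended by zero outside V. Then Az = y, the supports of z and x\* are disjoint, and

$$\|z\|^2\le\frac{\|y\|^2}{(1-\gamma)\lambda^2\nu}.$$

Now condition also on 𝒫 and ℰ. The law of A_V is invariant under orthogonal transformations of the columns inside each cell, and under permutations of the cells. The law of z has the same invariances. We may therefore write z_P = r_Pω_P, where the ω_P are independent uniform unit vectors, independent of the radii r_P. By exchangeability,

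$$\mathbb E r_P^2\le\frac{\|y\|^2}{(1-\gamma)\lambda^2\nu^2}.$$

Multiplying the ω_P by independent copies of χ_B turns them into standard Gaussian vectors. Under the same conditioning, two applications of Jensen's inequality give

$$\mathbb E|\langle d,z\rangle|\le\frac{\sqrt{2/\pi}}{\mathbb E\chi_B}\,\mathbb E\Big(\sum_{P\in\mathcal P}r_P^2\|d_P\|^2\Big)^{1/2}\le(\kappa_B+o(1))\sqrt{\frac2\pi}\,\frac{\|y\|}{\lambda\bar\nu}\Big(\sum_{P\in\mathcal P}\bar d_P^{\,2}\Big)^{1/2}. \tag{18}$$

It remains to average over 𝒫, which contains each cell with probability at most p. For every decomposition d̄ = a + a′,

$$\mathbb E\Big(\sum_{P\in\mathcal P}\bar d_P^{\,2}\Big)^{1/2}\le p\big(\|a\|_1+p^{-1/2}\|a'\|\big).$$

By convex duality, the infimum of the bracket is the support function at d̄ of the intersection of the cube [−1,1]^{q^i/B} with the ball of radius p^{−1/2}. This equals K_{i,h}(d). Insert this bound in (18), use p/ν̄ ∼ Bq^{−i}, and integrate against μ. ∎

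The next lemma is a form of Fefferman's H¹–BMO inequality [16]. Its proof adapts the stopping argument of Coifman, Meyer and Stein [17]. A hypothesis on tail probabilities gives a constant close to one.

**Lemma 4.** *Let (a_t) and (f_t) be finite nonnegative sequences adapted to a filtration (ℱ_t). Suppose that ℙ(Σ_{s≥t}f_s² > Γ² | ℱ_t) ≤ γ for every t. Then*

$$(1-\gamma)\,\mathbb E\sum_ta_tf_t\le\Gamma\,\mathbb E\Big(\sum_ta_t^2\Big)^{1/2}.$$

*Proof.* Let 1_t be the indicator of the event Σ_{s≥t}f_s² ≤ Γ². Conditioning on ℱ_t shows that the left side is at most 𝔼Σ_t a_tf_t1_t. Considering the first t with 1_t = 1 shows that Σ_t f_t²1_t ≤ Γ² always. Apply Cauchy–Schwarz. ∎

**Lemma 5.** *We have*

$$\frac1{|J|}\sum_{i\in J}\varphi_i\le(2+o(1))\,\frac{Q}{\sqrt{k\ln L}}. \tag{19}$$

*Proof.* **A random subtree.** Choose M distinct nodes of level i₀ uniformly at random. From each, independently, walk down ℓ steps, choosing a uniform child at every step. List the visited nodes of level greater than i₀ as v₁, …, v_{Mℓ}, path after path and from top to bottom. Let Y be the set of these nodes. Let ℱ_t be generated by the starting nodes and v₁, …, v_t.

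Levels 0, …, i₀ contain at most 2qM nodes. Together with Y they form a rooted subtree with at most M(ℓ+2q) ≤ k nodes. Each node of level i ∈ J lies in Y with probability Mq^{−i}.

**A test sequence.** Fix d. Put α_h = ½h^{−3/2}, so that Σ_hα_h ≤ 1. For i ∈ J, let (f_P^{(h)}) attain the maximum in (15). For v ∈ P, set f_v^{(h)} = f_P^{(h)} and ξ_v = |d_v|/d̄_P, with ξ_v = 1 if d̄_P = 0. On levels outside J, set f_v^{(h)} = 0 and ξ_v = 1. Define

$$f_v=\xi_v\sum_h\alpha_hf_v^{(h)}.$$

The numbers ξ_v² are at most B and average to 1 over each cell. So on every level,

$$\sum_v\big(f_v^{(h)}\big)^2\le Bq^h,\qquad\sum_vf_v^2\le Bq^H. \tag{20}$$

Also Σ_{v∈P}|d_v|ξ_v = B·d̄_P, and therefore

$$\mathbb E\sum_t|d_{v_t}|f_{v_t}=M\sum_{i\in J}\sum_h\alpha_h\,Bq^{-i}K_{i,h}(d). \tag{21}$$

**Its tails.** We verify the hypothesis of Lemma 4 for the sequence (f_{v_t}), with Γ = (1+o(1))√(ln L) and γ = o(1), uniformly in d. Fix t. All probabilities in this step are conditional on ℱ_t.

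The later paths have distinct starting nodes, so they visit a given node of level i with probability at most q^{i₀−i}. By (20), their expected contribution to Σ_{s≥t}f_{v_s}² is at most

$$\sum_{i\in J}q^{i_0-i}Bq^H\le2B. \tag{22}$$

Write the rest of the current path as u₀ = v_t, u₁, u₂, …. We have f_{u_m} ≤ β_mξ_{u_m} + √B·r_m, where

$$\beta_m=\sum_{h\ge m-\sqrt m}\alpha_h,\qquad r_m=\sum_{h<m-\sqrt m}\alpha_hf_{u_m}^{(h)}.$$

The node u_m is uniform among q^m nodes of its level. Thus (20) and Minkowski's inequality give 𝔼r_m² ≤ Bq^{−√m}, and so

$$\mathbb E\sum_mB\,r_m^2=O(1). \tag{23}$$

The deterministic numbers β_m are at most 1 and vanish for m > 2H. For m ≥ 4 they satisfy β_m ≤ (m − √m − 1)^{−1/2}. Hence

$$\sum_m\beta_m^2\le\ln L+O(1),\qquad\sum_m\beta_m^4=O(1).$$

For m ≥ b, the conditional mean of ξ_{u_m}² given u₀, …, u_{m−b} is 1. Indeed, either u_m is then uniform in a cell, or its level is outside J. So the variables ξ_{u_m}² are bounded by B, and two of them are uncorrelated when their indices differ by at least b. It follows that X = Σ_mβ_m²ξ_{u_m}² satisfies

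$$\mathbb EX\le\ln L+O(1),\qquad\operatorname{Var}X\le2bB^2\sum_m\beta_m^4=O(1). \tag{24}$$

Apply Markov's inequality to (22) and (23), and Chebyshev's inequality to (24). With probability 1 − o(1),

$$\Big(\sum_{s\ge t}f_{v_s}^2\Big)^{1/2}\le\big(\ln L+\sqrt{\ln L}\big)^{1/2}+2(\ln L)^{1/4}.$$

We take the right side as Γ.

**Comparison with Q.** By Lemma 4, the quantity (21) is at most (1+o(1))√(ln L)·𝔼‖d_Y‖. Let x have independent standard Gaussian entries on Y and vanish elsewhere. Then x ∈ ℳ_k, so

$$\sqrt{2/\pi}\int\mathbb E\|d_Y\|\,d\mu(d)=\mathbb E\,\Omega(x)\le Q\sqrt k.$$

Integrating (21) against μ now gives

$$M\sum_{i\in J}\sum_h\alpha_h\Phi_{i,h}\le(1+o(1))\,Q\sqrt{k\ln L}.$$

Finally, α_hΦ_{i,h} ≥ φ_i/(2h). The first two relations in (14) yield (19). ∎

**Proof of part (b).** First take n = n′ = ⌊(1−ε/2)n_\*⌋. Choose B and σ ∈ (0,1), depending only on q and ε, such that

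$$\kappa_B\sqrt{1-\varepsilon/4}<\sigma^2.$$

Call a level i ∈ J *cheap* if φ_i ≤ 2Q/(σ√(k ln L)). This property does not depend on A. By Lemma 5, at least (1−σ−o(1))|J| levels are cheap, so their number tends to infinity.

The vector y = Ax\* is standard Gaussian, so ‖y‖² ≤ (1−ε/4)n_\* with probability 1 − o(1). Condition on such a y. At each cheap level i, apply Lemma 3 with the h that attains φ_i. This gives ℰ_i and z_i such that, for large L,

$$\mathbb E\big[\Omega(z_i)\mathbf 1_{\mathcal E_i}\mid y\big]\le(\kappa_B+o(1))\frac{\sqrt{(1-\varepsilon/4)n_*}}{\sqrt{2\ln q}}\cdot\frac{2Q}{\sigma\sqrt{k\ln L}}=(\kappa_B+o(1))\sqrt{1-\varepsilon/4}\;\frac Q\sigma\le\sigma Q.$$

By Markov's inequality, with conditional probability at least 1 − σ − o(1), the event ℰ_i holds and Ω(z_i) ≤ Q. This is also true when Q = 0. On this event x\* is not recovered.

Different levels use disjoint columns, so these events are independent given y. Hence x\* is recovered from n′ measurements with probability o(1).

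Let Δ be the statistical dimension of the descent cone of Ω at x\*. If Δ ≤ (1−3ε/4)n_\*, then (3) would give recovery from n′ measurements with probability 1 − o(1). So Δ > (1−3ε/4)n_\* once L ≥ L₀.

For n ≤ (1−ε)n_\*, the difference Δ − n is then at least εn_\*/4 and at least εΔ/4. By (3), the probability of recovery is at most 4 exp(−c₁ε²n_\*/32). ∎

## 4 Discussion

The constant has a simple informal explanation. A Gaussian entry of size √(2h ln q) appears about once among q^h nodes of a level, so it has about h ancestors to itself. The weights that these ancestors give it must add up to √(2h ln q). The cheapest weights that do so for every h are about √(ln q/(2m)). A signal carried by long paths pays the sum of their squares at every node, which is (ln q/2) ln L. Lemma 5 shows that no analysis operator avoids this cost.

The two sparsity ranges considered in [3] have counterparts here. When k ≤ log_q(N/k), the optimal number of measurements is asymptotic to (ln q/2)·k ln k. Otherwise it is asymptotic to (ln q/2)·k ln ln(N/k). In both ranges, as L → ∞, recovering all signals at once costs no more to leading order than recovering the hardest single signal.

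Block sparsity behaves differently. A signal with k nonzero entries in s clusters meets at most 3s of the consecutive blocks of length ⌈k/s⌉. The ordinary group norm on these blocks is of ℓ1 type, and it recovers such signals from O(k + s log(N/k)) Gaussian measurements [18]. This is O(k) for long clusters. The tree model has only e^{O(k)} subspaces and can be decoded from O(k) measurements [4], yet no penalty of ℓ1 type achieves that order as L → ∞.

The theorem has three restrictions.

- The lower bound concerns the worst signal for a given penalty. Signals with additional coefficient decay may be easier.
- It covers Gaussian matrices and penalties of the form (5) chosen independently of A. It makes no claim about penalties outside that class, such as general latent group norms [11], the variational penalties of [15], or groups measured in ℓ∞.
- The constant is asymptotic in ln L, which grows very slowly. We do not claim that it is accurate at practical sizes.

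## 5 Conclusion

For tree-sparse signals and Gaussian measurements, the threshold of order 1/ln(1/δ) in [3] can be raised to (2+o(1))/(ln q · ln ln(1/δ)) as δ → 0, while the decoder remains a linear program of polynomial size. No fixed analysis operator and no weighted system of Euclidean groups improves the leading constant. The second-order term of the optimal threshold is not determined here.

## References

[1] Donoho, D. L., & Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. Journal of the American Mathematical Society, 22(1), 1–53.

[2] Amelunxen, D., Lotz, M., McCoy, M. B., & Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. Information and Inference, 3(3), 224–294.

[3] Zhang, H., & Liu, B. (2024). Phase transitions with structured sparsity. arXiv:2411.09868.

[4] Baraniuk, R. G., Cevher, V., Duarte, M. F., & Hegde, C. (2010). Model-based compressive sensing. IEEE Transactions on Information Theory, 56(4), 1982–2001.

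[5] Cartis, C., & Thompson, A. (2016). Quantitative recovery conditions for tree-based compressed sensing. arXiv:1609.02071.

[6] Indyk, P., & Razenshteyn, I. (2013). On model-based RIP-1 matrices. arXiv:1304.3604.

[7] Zhao, P., Rocha, G., & Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. Annals of Statistics, 37(6A), 3468–3497.

[8] Jenatton, R., Audibert, J.-Y., & Bach, F. (2011). Structured variable selection with sparsity-inducing norms. Journal of Machine Learning Research, 12, 2777–2824.

[9] Bien, J., Bunea, F., & Xiao, L. (2016). Convex banding of the covariance matrix. Journal of the American Statistical Association, 111(514), 834–845.

[10] Yan, X., & Bien, J. (2017). Hierarchical sparse modeling: A choice of two group lasso formulations. Statistical Science, 32(4), 531–560.

[11] Rao, N., Recht, B., & Nowak, R. (2011). Tight measurement bounds for exact recovery of structured sparse signals. arXiv:1106.4355.

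[12] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ. In Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317 (pp. 84–106). Springer.

[13] Chandrasekaran, V., Recht, B., Parrilo, P. A., & Willsky, A. S. (2012). The convex geometry of linear inverse problems. Foundations of Computational Mathematics, 12(6), 805–849.

[14] Figiel, T., Lindenstrauss, J., & Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. Acta Mathematica, 139, 53–94.

[15] Micchelli, C. A., Morales, J. M., & Pontil, M. (2010). Regularizers for structured sparsity. arXiv:1010.0556.

[16] Fefferman, C., & Stein, E. M. (1972). H^p spaces of several variables. Acta Mathematica, 129, 137–193.

[17] Coifman, R. R., Meyer, Y., & Stein, E. M. (1985). Some new function spaces and their applications to harmonic analysis. Journal of Functional Analysis, 62(2), 304–335.

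[18] Eldar, Y. C., & Mishali, M. (2009). Robust recovery of signals from a structured union of subspaces. IEEE Transactions on Information Theory, 55(11), 5302–5316.
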